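# Exact Thresholds for the Tail Robustness of the Horseshoe Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The horseshoe estimator has a redescending score and bounded risk when normal means are observed directly and both scale parameters are known. This paper determines when these properties hold in the Gaussian linear model with a fixed $n\times p$ design of rank $n$, uniformly over coefficient vectors with at most $k$ nonzero entries of arbitrary sizes. Suppose the error variance is known and the global scale is fixed or half-Cauchy. Then the two properties hold together exactly when the design identifies $k$-sparse vectors, a condition that any estimator with bounded risk needs. Suppose instead that the error variance has Jeffreys' prior, the global scale is half-Cauchy relative to it, $n\ge3$, and the design is identifying. Then the risk is bounded if and only if $2k\le n-1$, and the score redescends for almost every noise vector if and only if $2k\le n-2$. In this model we also find the exact order of the score. Finally, for one normal mean with known variance, we give a necessary and sufficient condition for an arbitrary normal scale mixture to be tail robust.

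*Keywords:* bounded influence; conflict resolution; horseshoe prior; normal scale mixtures; sparse regression.

## 1 Introduction

### 1.1 The problem

Consider data $(y\mid\theta,\sigma)\sim N(X\theta,\sigma^2I_n)$, where $X$ is a fixed $n\times p$ matrix of rank $n$ with columns $x_j$. The normal-means problem is the case $X=I$. Give $\theta$ the horseshoe prior,
$$(\theta_j\mid\lambda_j,\tau)\sim N(0,\lambda_j^2\tau^2),\qquad \lambda_j\sim C^+(0,1),$$
independently over $j$. We study three treatments of the scale parameters:

- **(M1)** $\sigma$ and $\tau$ are fixed.
- **(M2)** $\sigma$ is fixed and $\tau\sim C^+(0,\sigma)$.
- **(M3)** $\pi(\sigma)\propto1/\sigma$ and $(\tau\mid\sigma)\sim C^+(0,\sigma)$.

Write $\hat\theta(y)$ for the posterior mean, and put
$$e_j(y)=x_j^T\{y-X\hat\theta(y)\}.$$
When $\sigma$ is known, $e_j$ is $-\sigma^2$ times the derivative of the log predictive density in the direction $x_j$. We call it the score in all three models.

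Carvalho, Polson and Scott (2008), hereafter CPS, prove in their Theorem 3 that the score of a single observation tends to zero as that observation grows. Their Corollary 4 deduces bounded risk. Both results assume $X=I$ and (M1), whereas their simulations use (M3).

Later work has refined the known-scale result. Polson and Scott (2011), building on Barndorff-Nielsen et al. (1982), find the limiting score when the mixing density is a regularly varying function times an exponential. Bhadra and Polson (2026) give the expansion $2\sigma^2/y+o(1/y)$ for independent observations with unequal known variances and fixed $\tau$. Kulkarni et al. (2026) treat spherically symmetric priors. A separate literature lets the dimension grow and studies minimax risk, including van der Pas et al. (2014, 2017) for normal means and Wakayama (2026) for orthogonal designs with bounded coefficients and unknown variance.

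The closest work with correlated predictors belongs to the theory of conflict resolution (Dawid, 1973; O'Hagan and Pericchi, 2012). Gagnon (2023) finds limiting regression posteriors when the locations of bounded, heavy-tailed priors with specified scalings diverge along a line. There, as in the outlier analyses of Gagnon and Hayashi (2023) and Hamura et al. (2023), each conflict with a polynomial tail leaves a power of the scale in the posterior. We use the same bookkeeping of powers.

Our setting adds three difficulties. The coefficients may diverge at unrelated rates. When $p>n$, other sets of columns may explain the data. And a posterior mean is sensitive to distant explanations even when their probability vanishes.

### 1.2 The main result

Let $\Sigma_k$ be the set of vectors with at most $k$ nonzero entries, $1\le k\le p$. Write the data as $y=Xa+z$, with signal $a\in\Sigma_k$. The vector $z$ contains the noise, along with the contribution of any further bounded coefficients. Define
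$$\Phi(z)=\sup_{a\in\Sigma_k}\|\hat\theta(Xa+z)-a\|,$$
$$\Psi(z,R)=\sup\{|e_j(Xa+z)|:\ a\in\Sigma_k,\ 1\le j\le p,\ |a_j|\ge R\}.$$
We say that the score *redescends* if $\Psi(z,R)\to0$ as $R\to\infty$. Only one coefficient is required to be large, and the others are unrestricted within $\Sigma_k$.

The relevant property of the design is
$$\text{(I)}\qquad Xv\neq0\ \text{ for every nonzero }v\text{ with at most }2k\text{ nonzero entries}.$$
This is the spark condition of Donoho and Elad (2003); see also Cohen et al. (2009). It says that $X$ is one-to-one on $\Sigma_k$. Wipf and Rao (2004) connect sparsest representations to the optima of a related empirical-Bayes criterion.

**Theorem 1.** *Fix $X$ of rank $n$, and fix $k$.*

*(a) If (I) fails, then $\Phi\equiv\infty$ for every estimator.*

*(b) Suppose (I) holds. Under (M1) or (M2) there are constants $C,N$ such that, for all $z$ and all $R>0$,*
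$$\Phi(z)\le C(1+\|z\|)^N,\qquad \Psi(z,R)\le C(1+\|z\|)^N/R .$$
*Under (M1), for all $a\in\Sigma_k$ with $a_j\ne0$,*
$$\left|e_j(Xa+z)-\frac{2\sigma^2}{a_j}\right|\le\frac{C(1+\|z\|)^N}{a_j^2}.$$

*(c) Suppose (I) holds and $n\ge3$. Under (M3), for almost every $z$:*

| Number of signals | $\Phi(z)$ | Exact order of $\Psi(z,R)$ as $R\to\infty$ |
|---|---|---|
| $2k\le n-3$ | finite | $1/R$ |
| $2k=n-2$ | finite | $(\log R)/R$ |
| $2k=n-1$ | finite | $1$ |
| $2k\ge n$ | infinite | infinite for every $R$ |

**Corollary 2.** *Let $y\sim N(Xa,\sigma_0^2I)$ for a fixed $\sigma_0>0$. Under (M1) or (M2), $\sup_{a\in\Sigma_k}E\|\hat\theta-a\|^2$ is finite if and only if (I) holds. Under (M3) with $n\ge3$, it is finite if and only if (I) holds and $2k<n$. If (I) fails, it is infinite for every estimator.*

Both results are proved in Section 2. Three features are worth noting:

- Theorem 3 and Corollary 4 of CPS are the case $X=I$, $k=p$ under (M1). With known variance, the horseshoe has bounded risk on $\Sigma_k$ whenever any estimator does.
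- Under (M3) those two results can fail even for $X=I$. With $2k=n-1$ the error is bounded, yet the shrinkage of large signals does not vanish.
- The conclusions require no separation between large and small coefficients, and no upper bound on their sizes.

Informally, explaining $k$ signals of size $R$ as signals has marginal likelihood of order $R^{-2k}$. Explaining all the data as noise has marginal likelihood of order $R^{-n}$, and leaves a residual of order $R$. The second explanation therefore contributes $R^{2k+1-n}$ to the score.

## 2 Robust Shrinkage under a General Design

Part (a) of Theorem 1 is the usual identifiability argument. If (I) fails, there are distinct $a,a'\in\Sigma_k$ with $Xa=Xa'$. The signals $ta$ and $ta'$ give the same data, and letting $t\to\infty$ shows that no estimator has bounded error or bounded risk. From now on we assume (I).

Constants $c,C,N$ may depend on $X$, $k$ and any fixed scale parameters, but never on $a$. We write $C_z$ for a bound of the form $C(1+\|z\|)^N$. We write $c(z)$ and $C(z)$ for quantities that are free of $a$, and positive and finite for almost every $z$.

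### 2.1 Bounds for the joint density

Let $h$ be the horseshoe density for $\tau=1$, and let $h_\tau(t)=h(t/\tau)/\tau$. Theorem 1 of CPS and its proof give, with $K=(2\pi^3)^{-1/2}$,
$$h(t)=K\int_0^\infty\frac{e^{-x}}{x+t^2/2}\,dx,\qquad \frac K2\log\Big(1+\frac4{t^2}\Big)<h(t)<K\log\Big(1+\frac2{t^2}\Big).\tag{1}$$
Put $g(t)=(1+t^2)^{-1}$, $\gamma=1/(8n)$, $\omega(t)=(1+1/|t|)^\gamma$ and $\psi(t)=-th'(t)/h(t)$. Then
$$cg\le h\le Cg\omega,\qquad 0\le\psi(t)\le2,\qquad 2-\psi(t)\le4/t^2.\tag{2}$$
The bounds on $\psi$ follow from $2-\psi(t)=2E\{x/(x+t^2/2)\}$. Here $x$ has density proportional to the integrand in (1), and so has mean at most one. In particular,
$$1\le h_\tau(t')/h_\tau(t)\le(t/t')^2\qquad\text{for }0<|t'|\le|t|.\tag{3}$$

Fix $a\in\Sigma_k$ and a set $S$ of exactly $k$ indices containing its support. Write
$$v=\theta-a,\qquad \varepsilon=y-X\theta=z-Xv,\qquad s=\max(\sigma,\tau),\qquad G(a)=\prod_jg(a_j).$$
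With $\phi_\sigma$ the $N(0,\sigma^2I_n)$ density, define the unnormalized posterior
$$Q_{\sigma,\tau}(f)=\int f(\theta)\,\phi_\sigma(\varepsilon)\prod_jh_\tau(\theta_j)\,d\theta .$$
The predictive density $m(y)$ is the integral of $Q_{\sigma,\tau}(1)$ against the prior $\pi$ on the scales. Under (M3) we take $d\pi=d\sigma\,d\tau/(\sigma^2+\tau^2)$. Finally, let
$$W=\Big(1+\frac{\tau}{\min_j|\theta_j|}\Big)^{\gamma}\Big(1+\frac{\|\varepsilon\|}\sigma\Big)\Big(1+\frac{\|v\|^2}{s^2}\Big),\qquad L=(s/\sigma)^{1/2}.$$

**Lemma 3.** *For all $\sigma,\tau>0$, all $z$ and all $a\in\Sigma_k$,*
$$Q_{\sigma,\tau}(W)\le CL\,(1+\|z\|/s)^{2k+2}\,s^{-n}G(a/s).$$
*The factor $L$ may be omitted if $2k=n<p$. If $\sigma/\tau$ lies in a fixed compact subset of $(0,\infty)$, then*
$$Q_{\sigma,\tau}(1)\ge c\,(1+\|z\|/s)^{-2p}\,s^{-n}G(a/s).$$

**Lemma 4.** *Under (M3) with $2k<n$, there are a constant $r_0$ and a function $D$, integrable on the unit ball, such that for $\|z\|\le1$ and $a\in\Sigma_k$,*
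$$\int_{s<1}Q_{\sigma,\tau}\{(1+\|\varepsilon\|)\|v\|^2\,1_{\|v\|>r_0}\}\,d\pi\le D(z)G(a),$$
$$\int_{s<1}Q_{\sigma,\tau}(1_{\|v\|\le r_0})\,d\pi\le C(z)G(a).$$

*Proofs.* See Appendix A. □

By rescaling we may take $s=1$ in (M1) and $\sigma=1$ in (M2). Under (M3) the estimator is scale equivariant, so $\Phi(tz)=t\Phi(z)$ and $\Psi(tz,tR)=t\Psi(z,R)$. There we may take $\|z\|\le1$.

Sections 2.3 and 2.4 treat three cases together: (M1); (M2) with $p>n$; and (M3) with $2k<n$. Section 2.5 treats the remaining two.

Integrating the lower bound of Lemma 3 over scales of order one gives $m(y)\ge G(a)/C_z$. For $s\ge1$ and $\alpha=1+\min_{j\in S}|a_j|$,
$$\frac{G(a/s)}{G(a)}=s^{2k}\prod_{j\in S}\frac{1+a_j^2}{s^2+a_j^2}\le s^{2k}\min(1,\alpha^2/s^2).$$
Consequently, for every function $F\ge0$,
$$E\{(s/\tau)^\gamma\,WF(s)\,1_{s\ge1}\mid y\}\le C_z\int F\,d\mu.\tag{4}$$
Here $\mu$ is the point mass $\delta_1$ under (M1), and otherwise
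$$\mu(ds)=\delta_1(ds)+s^{-\nu-1}\min(1,\alpha^2/s^2)\,1_{s>1}\,ds,\qquad \nu=\begin{cases}1&\text{under (M2)},\\ n-2k&\text{under (M3)}.\end{cases}$$

To check (4) under (M2), note that $p>n$ and (I) force $2k\le n$. Either $Ls^{2k-n}\le1$ or $L$ may be omitted. The prior density of $\tau$ supplies $s^{-2}$, and the range $\tau\le1$ supplies the point mass. Under (M3), integrating $(s/\tau)^\gamma L/(\sigma^2+\tau^2)$ over the smaller of $\sigma$ and $\tau$ gives at most $C/s$.

Under (M3), the two lemmas also give
$$cG(a)\le m(y)\le C(z)G(a),\qquad E\{(1+\|\varepsilon\|)(1+\|v\|^2)1_{s<1}\mid y\}\le C\{1+D(z)\}.\tag{5}$$
For the last bound, observe that $\|\varepsilon\|\le C$ when $\|v\|\le r_0$. Thus, for almost every $z$, the posterior is proper for all $a\in\Sigma_k$ at once. In all three cases its mean exists, since $\int s\,d\mu<\infty$.

### 2.2 Three representations

Part (a) below captures the cancellation needed at the boundary values of $k$. Part (b) is a localized form of the integration by parts in Stein (1981) and in Theorem 2 of CPS.

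**Proposition 5.** *The following hold whenever the posterior mean exists.*

*(a) Let $Xb=y$, $u=\theta-b$ and $\rho_j=\min(|u_j|,|b_j|)/\max(|u_j|,|b_j|)$. Then*
$$\|E(u\mid y,\sigma,\tau)\|\le2E\Big(\|u\|\sum_j\rho_j\ \Big|\ y,\sigma,\tau\Big).$$

*(b) If $\chi$ is continuously differentiable, with compact support not containing zero, then*
$$E\{\chi(\theta_j)x_j^T\varepsilon\mid y,\sigma,\tau\}=\sigma^2E\{\chi(\theta_j)\psi(\theta_j/\tau)/\theta_j-\chi'(\theta_j)\mid y,\sigma,\tau\}.$$

*(c) Under (M3) with $n\ge3$,*
$$y^T(y-X\hat\theta)=(n-2)E(\sigma^2\mid y),\qquad \|y-X\hat\theta\|\le\|y\|.$$

*Proof.* (a) The conditional density of $u$ is $f(u)\propto\phi_\sigma(Xu)\prod_jh_\tau(b_j+u_j)$. Put $\ell(u)=\log\{f(u)/f(-u)\}$. Pairing $u$ with $-u$ gives
$$\int uf(u)\,du=\int u\tanh\{\ell(u)/2\}f(u)\,du .$$
The Gaussian factor cancels from $\ell$, so (3) yields
$$|\ell|\le2\sum_j\log\frac{1+\rho_j}{1-\rho_j}=4\sum_j\operatorname{artanh}\rho_j .$$
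Since $\tanh$ is increasing and subadditive on $[0,\infty)$, we get $|\tanh(\ell/2)|\le2\sum_j\rho_j$.

(b) Integrate by parts in $\theta_j$, using $\sigma^2\,\partial\phi_\sigma(\varepsilon)/\partial\theta_j=x_j^T\varepsilon\,\phi_\sigma(\varepsilon)$.

(c) Let $\Omega=I+(\tau/\sigma)^2X\operatorname{diag}(\lambda_j^2)X^T$, which is independent of $\sigma$ under the prior. Then $E(\varepsilon\mid y,\sigma,\Omega)=\Omega^{-1}y$, a vector of norm at most $\|y\|$. Given $y$ and $\Omega$, the variable $y^T\Omega^{-1}y/\sigma^2$ is chi-squared with $n$ degrees of freedom. Hence $y^T\Omega^{-1}y=(n-2)E(\sigma^2\mid y,\Omega)$. Now average over $\Omega$. □

### 2.3 Bounded error

Choose $w$ with $Xw=z$ and $\|w\|\le C\|z\|$, and apply Proposition 5(a) with $b=a+w$. On $s\ge1$ we have $\|u\|\le C_zs(1+\|v\|/s)$.

If $j\notin S$, then $b_j=w_j$ and $|\theta_j|\le2\max(|u_j|,|w_j|)$. Therefore
$$\rho_j\le\min(1,2|w_j|/|\theta_j|)\le C_z\,s^{-\gamma}(s/\tau)^\gamma(\tau/|\theta_j|)^\gamma .$$
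If $j\in S$, then $\alpha\le1+|w_j|+|b_j|$ and $|b_j|\rho_j\le|u_j|$. Hence $\alpha\rho_j\le1+|w_j|+|u_j|$, and
$$\rho_j\le C_z\min(1,s/\alpha)(1+\|v\|/s).$$

By (4), and because $\nu\ge1$,
$$\|E(u1_{s\ge1}\mid y)\|\le C_z\int s\{s^{-\gamma}+\min(1,s/\alpha)\}\,d\mu\le C_z\Big(2+\frac1\gamma+\frac32\Big).$$
Since $v=u+w$, this proves $\Phi(z)\le C_z$ under (M1), and under (M2) with $p>n$.

Under (M3) with $2k<n$, Jensen's inequality and (5) handle $s<1$. We obtain
$$\Phi(z)^2\le C\{1+D(z)\}\qquad\text{for almost every }\|z\|\le1 .$$
Thus $\Phi^2$ is integrable on the unit ball. Being homogeneous of degree two, it is integrable against every centered spherical Gaussian density. This proves the assertions of finite error and finite risk in all three cases.

### 2.4 The score function

We always have $|e_j|\le C\{\Phi(z)+\|z\|\}$, so it suffices to consider $A=|a_j|\ge1$. Then $j\in S$ and $\alpha\le2A$.

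Choose a smooth $\chi$ with values in $[0,1]$ that equals one for $|t-a_j|\le A/4$, vanishes for $|t-a_j|\ge A/2$, and satisfies $|\chi'|\le C/A$. Proposition 5(b) gives
$$a_je_j=E\{\sigma^2\eta+a_j(1-\chi(\theta_j))x_j^T\varepsilon\mid y\},\tag{6}$$
where $\eta=a_j\{\chi(\theta_j)\psi(\theta_j/\tau)/\theta_j-\chi'(\theta_j)\}$. Using (2), and treating $\|v\|\le A/4$ and its complement separately, we find
$$|\eta|\le C,\qquad |\eta-2|\le C\,\frac{\|v\|+\tau}A,\qquad 1-\chi(\theta_j)\le\min\Big(1,\frac{16\|v\|^2}{A^2}\Big).\tag{7}$$

Let $\Delta=|a_je_j-2E(\sigma^21_{s\le A}\mid y)|$. On $s\ge1$, the integrand of this difference is at most
$$CW\{\sigma^2\min(1,s/A)+A\sigma\min(1,s^2/A^2)\}.\tag{8}$$
We now apply (4).

Under (M1), this gives $\Delta\le C_z/A$, which is the expansion in Theorem 1(b).

Under (M2), the expression in braces in (8) has $\mu$-integral at most $C$. Hence $|e_j|\le C_z/A$.

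Under (M3), use $\sigma\le s$ in (8). By (5) and (7), the range $s<1$ contributes at most $C(z)/A$. For $\nu\ge2$ we obtain
$$\Delta\le C(z)\Big\{\frac1A+\frac1A\int_1^As^{2-\nu}ds+A^{2-\nu}\Big\}.\tag{9}$$
This is bounded if $\nu=2$, and tends to zero if $\nu\ge3$. Put $J(A)=\int_1^As^{1-\nu}ds$. By (4),
$$E(\sigma^21_{s\le A}\mid y)\le C\{1+J(A)\}.$$
This proves the upper bounds in the first two rows of the table. The upper bound in the third row follows from $\Phi(z)<\infty$.

For the lower bounds, let $a$ have all its entries in $S$ equal to $R$. For $1\le\sigma\le R$ and $\sigma/2\le\tau\le\sigma$, Lemma 3 gives $Q_{\sigma,\tau}(1)\ge c\,\sigma^{-\nu}G(a)$. Together with (5), this yields
$$E(\sigma^21_{s\le R}\mid y)\ge c(z)J(R).\tag{10}$$
For $\nu\ge2$, (9) and (10) give the lower bounds in the first two rows. For $\nu=1$, Proposition 5(c) gives
$$R\sum_{j\in S}e_j=(n-2)E(\sigma^2\mid y)-z^T(y-X\hat\theta)\ge c(z)(R-1)-C(z),$$
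which is the lower bound in the third row.

### 2.5 Square designs, and breakdown

**Model (M2) with $p=n$.** Put $b=X^{-1}y$ and $u=\theta-b$. We claim that
$$E\{(1+\|u\|)^3\mid y\}\le C\qquad\text{for all }y.\tag{11}$$
Since $X$ is invertible, (I) holds with $k=p$. Apply Lemma 3 with $k=p$, signal $b$ and $z=0$. It shows that $m(y)\ge cG(b)$ and that the range $\tau\le1$ contributes at most $C$ to (11).

For $\tau>1$, set $d_j=\max(1,|b_j|)$. By (3), $h_\tau(\theta_j)\ge h_\tau(d_j)/4$ whenever $|u_j|\le1$. Hence $Q_{1,\tau}(1)\ge c\prod_jh_\tau(d_j)$.

In the other direction, (1) gives $h_\tau(t)\le C\omega(t)h_\tau(1)$ for $|t|\le1$, uniformly in $\tau\ge1$. Combining this with (3) gives
$$h_\tau(\theta_j)\le C\,h_\tau(d_j)(1+|u_j|)^2\,\omega(b_j+u_j)\qquad\text{for all }u_j.$$
The integral of $\phi_1(Xu)(1+\|u\|)^{2p+3}\prod_j\omega(b_j+u_j)$ is bounded uniformly in $b$. So (11) holds conditionally on each $\tau>1$, and the claim follows.

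Now $\|v\|\le\|u\|+C\|z\|$ and $\|\varepsilon\|\le C\|u\|$. Thus (11) gives $\Phi(z)\le C_z$, and with (6) and (7) it gives $|a_je_j|\le C_z$. This completes the proof of Theorem 1(b).

**Model (M3) with $2k\ge n\ge3$.** The case $k=1$, already treated, shows that the posterior mean exists for almost every $y$. Let $a$ have all its entries in $S$ equal to a large integer $R$. We first show that
$$\int_{\|z\|\le1}m(Xa+z)\,dz\le CR^{-n}\log R.\tag{12}$$
Since $G(a/s)\le\min\{1,(s/R)^n\}$, Lemma 3 bounds the contribution of $s\ge1$ by
$$C\int_1^\infty s^{-n}\min\{1,(s/R)^n\}\,\frac{ds}s\le CR^{-n}\log R .$$

For $s<1$, the integral of $Q_{\sigma,\tau}(1)$ over the ball is the predictive probability, given the scales, that $\|y-Xa\|\le1$. We bound this probability in two ways.

- Adding an independent standard normal vector to $y$ bounds it by $CQ_{\sigma',\tau}(1)$, evaluated at $z=0$ with $\sigma'=(1+\sigma^2)^{1/2}$. By Lemma 3 this is at most $CR^{-n}$.
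- By (I), $\|Xa\|\ge2$ for large $R$, so the event implies $\|y\|\ge1$. The tails of $h_\tau$ and $\phi_\sigma$ bound the probability of this by $Cs$.

Since $\int_0^1\min(s,R^{-n})\,ds/s\le CR^{-n}\log R$, (12) follows.

The lower bound of Lemma 3 on $\sigma,\tau\in[R,2R]$ gives $E(\sigma^2\mid y)\ge cR^{2-n}/m(y)$. Both parts of Proposition 5(c) then give, for $\|z\|\le1$,
$$\sum_{j\in S}e_j(y)\ge\frac{c\,R^{1-n}}{m(y)}-C.\tag{13}$$
By (12) and Fatou's lemma, $\liminf_RR^{n-1}m(Xa+z)=0$ for almost every $z$ in the ball. So (13) is unbounded in $R$, and both $\Psi$ and $\Phi$ are infinite.

By (12) and Markov's inequality, the right side of (13) is also at least $cR/\log R-C$ on half of the ball. The risk at $a$ is therefore at least a constant times $(R/\log R)^2$ for large $R$. This completes the proofs of Theorem 1 and Corollary 2. □

## 3 Comparison with Other Scale Mixtures

Theorem 1 fixes the prior and varies the model. We now return to one observation, $y\sim N(\theta,1)$, and vary the prior. The next result determines which scale mixtures share the conclusion of Theorem 3 of CPS. Unlike the result of Polson and Scott (2011), it assumes no regular variation, and no mixing density.

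**Theorem 6.** *Let $(\theta\mid\lambda)\sim N(0,\lambda^2)$, where $\lambda$ has any probability distribution on $[0,\infty)$. Put $V=1+\lambda^2$ and*
$$\Lambda(t)=-\log E(V^{-1/2}1_{V\ge t}),\qquad \zeta=\limsup_{t\to\infty}\frac{\Lambda(t)}t\in[0,\infty].$$
*Then*
$$\sqrt\zeta\ \le\ \limsup_{|y|\to\infty}|y-E(\theta\mid y)|\ \le\ \sqrt{8\zeta}.$$
*Hence the score tends to zero if and only if $\zeta=0$, and is bounded if and only if $\zeta<\infty$.*

*Proof.* By symmetry take $y>0$. The score is continuous and satisfies
$$e(y)=-(\log m)'(y)=yE(V^{-1}\mid y).$$
Write $\beta=\limsup e(y)$.

The derivative of $E(V^{-1}\mid y)$ is $-y\operatorname{var}(V^{-1}\mid y)$, so $e(y)/y$ is nonincreasing. Therefore
$$\log\{m(0)/m(y)\}=\int_0^ye(x)\,dx\ge ye(y)/2 .$$
For any $t>0$ we have $m(y)\ge(2\pi)^{-1/2}\exp\{-y^2/(2t)-\Lambda(t)\}$. If $\zeta'>\zeta$, the choice $t=y/\sqrt{2\zeta'}$ gives $m(y)\ge c\exp(-y\sqrt{2\zeta'})$ for large $y$. Hence $\beta\le2\sqrt{2\zeta'}$.

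Conversely, let $\beta'>\beta$ and $\xi>1$. For large $y$ we have $m(y)\ge ce^{-\beta'y}$ and $E(V^{-1}\mid y)\le\beta'/y$. With $t=y/(\xi\beta')$, Markov's inequality gives $\Pr(V\ge t\mid y)\ge1-1/\xi$. But $m(y)\Pr(V\ge t\mid y)\le e^{-\Lambda(t)}$. Thus $\Lambda(t)\le\xi\beta'^2t+C$ for all large $t$, and $\zeta\le\beta^2$. □

The factor $V^{-1/2}$ in the criterion matters. Let $t_1=1$, $t_{i+1}=\exp(t_i^2)$ and $\Pr(V=t_i)=2^{-i}$. Every positive moment of $\lambda$ is infinite. Yet $\Lambda(2t_i)\ge t_i^2/2$, so $\zeta=\infty$ and the score is unbounded. Heavy tails in the sense of infinite moments therefore do not guarantee robustness.

## 4 Final Remarks

With known variance, identifiability is the only obstacle to the tail robustness of the horseshoe, and a half-Cauchy prior on $\tau$ creates no new one. Jeffreys' prior on $\sigma$ does create one, because the posterior can then treat the signals as noise. The score stops redescending at $2k=n-1$, one step before the risk becomes unbounded.

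Two limitations should be kept in mind. First, the constants depend on $X$ and $k$, so these results describe large signals in a fixed design and give no rate as the dimension grows. Second, we assumed that $X$ has rank $n$. Under (M1) and (M2) this loses nothing, since one can project $y$ onto the column space of $X$. Under (M3), residual degrees of freedom carry further information about $\sigma$, and Theorem 1(c) does not cover that case.

## A Proofs

Both lemmas rest on a decomposition into shells and on a bound for one integral. We establish these first, for $\sigma,\tau\le1$.

**The shells.** Let $|v|_{(2k+1)}$ be the $(2k+1)$st largest absolute entry of $v$, or zero if $2k\ge p$. By (I) and compactness of the unit sphere, there is $C_0\ge1$ such that
$$\|v\|\le C_0\max\{\|Xv\|,\ |v|_{(2k+1)}\}\qquad\text{for all }v.$$
Let $r_0$ be a power of two with $r_0\ge4C_0(1+\|z\|)$. For a power of two $r>r_0$, put $\delta=r/(4C_0)$, so that $\delta\ge1+\|z\|$. On the shell $r/2<\|v\|\le r$, either $\|Xv\|>2\delta$ or $2k+1$ entries of $v$ exceed $2\delta$ in absolute value. Hence
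$$\|\varepsilon\|\ge\delta,\quad\text{or}\quad\min_{j\in T}|\theta_j|\ge\delta\ \text{ for some }T\subset S^c\text{ with }|T|=k+1.\tag{14}$$
The columns indexed by such a $T$ are linearly independent by (I), because $k+1\le2k$.

**The integral.** Put $H=g\omega^2$ and $H_\tau(t)=H(t/\tau)/\tau$. For $r\ge1$, $\delta>0$ and $T\subset S^c$, define
$$I(r,T,\delta)=\int1\{\|v\|\le r,\ |\theta_j|\ge\delta\text{ for all }j\in T\}\,\phi_{2\sigma}(\varepsilon)\prod_jH_\tau(\theta_j)\,d\theta .$$
For $j\in S$, let $q_j(r)=1+a_j^2$ if $|a_j|\le2r$, and $q_j(r)=r$ otherwise. Let $q(r)=\prod_{j\in S}q_j(r)$.

Each $q_j(r)$ is at most $5r^2$. Splitting the sum at $|a_j|/2$ gives $\sum_rq_j(r)/r^2\le C$, where $r$ runs over $1,2,4,\dots$. Therefore
$$q(r)\le(5r^2)^k,\qquad\sum_{r=1,2,4,\dots}r^{-2k}q(r)\le C.\tag{15}$$

For $j\in S$ we have
$$\int_{|t-a_j|\le r}H_\tau(t)\,dt\le Cq_j(r)g(a_j),\tag{16}$$
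$$H_\tau(t)\le C\tau^{-1}q_j(r)g(a_j)\,\omega(t/\tau)^2\qquad\text{for }|t-a_j|\le r.\tag{17}$$
Indeed, if $|a_j|\le2r$ then $q_j(r)g(a_j)=1$. Otherwise $|t|\ge|a_j|/2>1$, and $H_\tau(t)\le C\tau/t^2\le Cg(a_j)$. We also have
$$H_\tau(t)\le\tau^{-1}\omega(t/\tau)^2\ \text{ for all }t,\qquad H_\tau(t)\le\tau\delta^{-2}\omega(t/\tau)^2\ \text{ for }|t|\ge\delta.\tag{18}$$

Let $B\supset T$ index linearly independent columns, and let $P_B$ be the projection onto the orthogonal complement of their span. Let $\phi^B_{2\sigma}$ be the centered normal density with variance $4\sigma^2$ on that complement, taken to be one if $|B|=n$.

As a function of $\theta_B$, $\phi_{2\sigma}(\varepsilon)$ is a constant times $\phi^B_{2\sigma}(P_B\varepsilon)$ times a normal density with covariance $4\sigma^2(X_B^TX_B)^{-1}$. Under that normal density, whatever its mean,
$$E\,\omega(\theta_j/\tau)^{2n}=E(1+\tau/|\theta_j|)^{1/4}\le CL.$$
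Hölder's inequality then gives $E\prod_{j\in B}\omega(\theta_j/\tau)^2\le CL$. Apply (17) and (18) to the coordinates in $B$, and integrate over $\theta_B$. The result is
$$I(r,T,\delta)\le CL\,\tau^{2|T|-|B|}\delta^{-2|T|}\prod_{j\in S\cap B}q_j(r)g(a_j)\int\phi^B_{2\sigma}(P_B\varepsilon)\prod_{j\notin B}H_\tau(\theta_j)\,d\theta_{B^c},\tag{19}$$
where the last integral is restricted to $|v_j|\le r$ for $j\in S\setminus B$.

*Proof of Lemma 3.* By scaling, take $s=1$.

For the lower bound, choose $w$ with $Xw=z$ and $\|w\|\le C\|z\|$. On the unit ball about $a+w$ we have $\phi_\sigma(\varepsilon)\ge c$ and $h_\tau(\theta_j)\ge cg(a_j)(1+\|z\|)^{-2}$. Integrating over this ball gives the bound.

For the upper bound, let $T$ be empty or as in (14). If $\tau=1$, extend $T$ to a set $B$ of $n$ independent columns. If $\tau<1$, then $\sigma=1$, and we take $B=T$. In both cases $\phi^B_{2\sigma}\le C$ and $\tau^{2|T|-|B|}\le1$. So (16) and (19) give
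$$I(r,T,\delta)\le CL\,\delta^{-2|T|}q(r)G(a).\tag{20}$$

When $2k=n<p$, the factor $L$ can be removed from (20) for $\delta\ge1$. Only $\tau=1$ needs attention. Partition the domain according to the index $i\notin T$ at which $|\theta_i|$ is smallest. Any $n$ columns are independent, and $|T|\le n\le p-1$, so we can choose $B\supset T$ with $|B|=n$ and $i\notin B$. On this part of the domain,
$$\prod_{j\in B}\omega(\theta_j)^2\le C\omega(\theta_i)^{2n}.$$
We use this in place of Hölder's inequality. The function $H\omega^{2n}$ is integrable and satisfies (16), because $\gamma(2n+2)\le1/2$. This gives (20) without $L$.

By (2),
$$(1+\tau/\min_j|\theta_j|)^\gamma\prod_jh_\tau(\theta_j)\le C\prod_jH_\tau(\theta_j).$$
Also $(1+\|\varepsilon\|/\sigma)\phi_\sigma(\varepsilon)$ is at most $C\phi_{2\sigma}(\varepsilon)$ everywhere, and at most $C\delta^{-2k-2}\phi_{2\sigma}(\varepsilon)$ on $\|\varepsilon\|\ge\delta$.

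Take $r_0$ as small as permitted, so that $r_0\le8C_0(1+\|z\|)$. By (15) and (20), the ball $\|v\|\le r_0$ contributes at most $CLr_0^{2k+2}G(a)$ to $Q_{\sigma,\tau}(W)$. Under either alternative in (14), the shell of radius $r$ contributes at most
$$CL\,r^2\,r^{-2k-2}q(r)G(a).$$
Summing over the shells with (15) proves the lemma. □

*Proof of Lemma 4.* Since $\|z\|\le1$, we can fix a single power of two $r_0\ge8C_0$. We treat the two alternatives in (14) separately.

For any $\delta>0$ and $\sigma\le1$,
$$(1+\|\varepsilon\|)\phi_\sigma(\varepsilon)\le C_\delta\,\sigma\,\phi_2(\varepsilon)\qquad\text{on }\|\varepsilon\|\ge\delta.$$
Lemma 3, applied to $Q_{2,\tau}$, therefore gives
$$Q_{\sigma,\tau}\{(1+\|\varepsilon\|)(1+\|v\|^2)1_{\|\varepsilon\|\ge\delta}\}\le C_\delta\,\sigma\,G(a).\tag{21}$$

For the second alternative, choose $B$ with $T\subset B\subset S\cup T$ to index a basis for the span of the columns in $S\cup T$. Then $|B|\le2k+1$, so $\tau^{2|T|-|B|}\le\tau$. With $U=(S\cup T)^c$, we have $P_B\varepsilon=P_B(z-X_U\theta_U)$, which involves neither $a$ nor $\theta_S$. Thus (16) and (19) give
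$$I(r,T,\delta)\le CL\tau\,\delta^{-2k-2}q(r)G(a)\,f^{S,T}_{\sigma,\tau}(z),\tag{22}$$
where
$$f^{S,T}_{\sigma,\tau}(z)=\int\phi^B_{2\sigma}\{P_B(z-X_U\theta_U)\}\prod_{j\in U}H_\tau(\theta_j)\,d\theta_U .$$
The integral of $f^{S,T}_{\sigma,\tau}$ over $\|z\|\le1$ is bounded uniformly in $\sigma$ and $\tau$. Moreover $\int_{s<1}(\sigma+L\tau)\,d\pi<\infty$. By Tonelli's theorem,
$$D(z)=C+C\sum_{S,T}\int_{s<1}L\tau\,f^{S,T}_{\sigma,\tau}(z)\,d\pi$$
is integrable on the unit ball. The first assertion follows by using (21) with $\delta=1$, multiplying (22) by $r^2$, and summing over the shells with (15).

For the second assertion, suppose that $z$ is not in the span of any $2k$ columns. Since $2k<n$, this excludes only a null set. If both alternatives in (14) fail at level $\delta$, then $z=\varepsilon+Xv$ lies within $C\delta$ of the span of at most $2k$ columns. So for some $\delta(z)>0$, independent of $a$, (14) holds at level $\delta(z)$ for every $\theta$. Apply (21) and (22) with this $\delta$ and with $r=r_0$, and integrate over $s<1$. □
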